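\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\RR{{\mathbb R}}
\def\BB{{\mathbb B}}
\def\E{{\mathcal E}}
\def\a{\alpha}
\def\d{\delta}
\def\l{\langle}
\def\r{\rangle}
\def\la{\lambda}
\def\ep{\varepsilon}

\begin{document}

\title[Acceleration of the adaptive heavy ball method]
{On the acceleration of the adaptive heavy ball method with an application to ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study Jin's adaptive heavy ball method, whose momentum coefficient minimizes a computable bound on the distance to the solutions. The method is accelerated in experiments, but the rates proved for it are those of the gradient method. We prove that it is indeed accelerated when the coefficient is capped at one. For $C^2$ convex functions with quadratic growth, the asymptotic rate depends on the square root of the condition number. For $C^3$ convex functions definable in an o-minimal structure, and any strict overestimate of the Lipschitz constant, we obtain an accelerated rate under every growth error bound condition. For H\"older growth this is the square of the known rate. The method uses no information on the growth. Finally, as an application, we show that for nonlinear ill-posed problems the same momentum rule attains the order optimal accuracy of Landweber iteration with the square root of its bound on the number of iterations.
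\end{abstract}

\maketitle

\section{\bf Introduction}

Consider the minimization problem
\begin{align}\label{mp}
\min_{x\in\RR^n} f(x),
\end{align}
where $f$ is convex and $\nabla f$ is $L$-Lipschitz continuous. We assume that the solution set $S$ is nonempty and that the minimum value $f_*$ is known. The speed of first order methods near $\bar x\in S$ is governed by a growth error bound condition
\begin{align}\label{GEB}
d(x,S)\le \varphi(f(x)-f_*),\quad \forall x\in B_R(\bar x)\cap\{f\le f_*+\eta\}.
\end{align}
Here $R,\eta>0$, $B_R(\bar x)$ is a closed ball, and $\varphi\in C[0,\eta]$ is strictly increasing with $\varphi(0)=0$. When $\varphi(t)=(t/\kappa)^{1/p}$ with $\kappa>0$ and $p\ge2$, we speak of growth of order $p$. Every definable function satisfies a condition of the form (\ref{GEB}), see \cite[Theorem 3.5]{J}.

In \cite{J} Jin proposed the following adaptive heavy ball method (AHB). Let $x_{-1}=x_0$, $g_k:=\nabla f(x_k)$, $m_k:=x_k-x_{k-1}$ and $\tilde\gamma_0:=0$. Given a cap $\beta>0$, set
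\begin{align}\label{AHB}
\begin{split}
\beta_k&=\min\left\{\max\left\{0,\frac{\a\l g_k,m_k\r-\tilde\gamma_k}{\|m_k\|^2}\right\},\beta\right\}
\qquad(\beta_k=0\mbox{ if }m_k=0),\\
x_{k+1}&=x_k-\a g_k+\beta_km_k,\\
\tilde\gamma_{k+1}&=\|m_{k+1}\|^2-\a\psi_k+\beta_k\tilde\gamma_k,
\end{split}
\end{align}
where
\begin{align}\label{par}
\a=\frac{1+\mu_0}{L}\ \mbox{ with }0\le\mu_0<1,\qquad \psi_k=f(x_k)-f_*+\frac{\|g_k\|^2}{2L}.
\end{align}
By \cite[Theorem 4.4]{J} and its proof, there is $x^\dag\in S$ such that
\begin{align}\label{cone}
x_k\to x^\dag\quad\mbox{and}\quad \|x_k-x^\dag\|\le 2d(x_k,S)\ \mbox{ for all }k.
\end{align}
Under growth of order $p$, that theorem gives linear convergence with a factor $1-c\kappa/L$ if $p=2$, and $\|x_k-x^\dag\|=O(k^{-1/(p-2)})$ if $p>2$. These are the rates of the gradient method. In the experiment of \cite{J}, however, AHB with $\beta=1$ performs as well as Nesterov's method. This raises the question whether AHB is an accelerated method.

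The benchmark is the factor $1-c\sqrt{\kappa/L}$ for $p=2$ and the rate $O(k^{-2/(p-2)})$ for $p>2$. These are the optimal dimension-free rates for first order methods, and they are attained by restarting Nesterov's method (\cite{NN,RA}); see \cite{JTZ} for parameter-free methods. Less is known for the heavy ball method. With parameters tuned to the growth constant it is locally accelerated when $p=2$ (\cite{KW,P}), and recent bounds for strongly convex functions with Lipschitz Hessian can be found in \cite{V}. On the full classes of smooth strongly convex and smooth convex functions there are obstructions for constant parameters (\cite{GTD2}) and for predetermined schedules (\cite{MZ}), respectively. Among the methods which use $f_*$, the one in \cite{GTD1} is of conjugate gradient type and is analyzed for quadratic functions, while those in \cite{BTA} use Nesterov's extrapolation.

In this paper we will show that AHB with $\beta=1$, without any modification, attains the benchmark rates for sufficiently smooth functions. For $p=2$ we need only $f\in C^2$, and for quadratic functions, as in the experiment of \cite{J}, the estimate holds from the first iteration (Theorem \ref{thm:QG}). For general $\varphi$ we will prove that
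$$
O\left(\int_\ep^\eta\frac{\varphi(t)}{t^{3/2}}\,dt\right)
$$
iterations suffice to reach $f(x_k)-f_*\le\ep$, provided $f$ is definable, its Hessian is locally Lipschitz and $\|\nabla^2f(x^\dag)\|<L$ (Theorem \ref{thm:main}). For growth of order $p>2$ this gives $\|x_k-x^\dag\|=O(k^{-2/(p-2)})$. The exponent is sharp, and with any cap $\beta<1$ the rate in \cite{J} cannot be improved (Proposition \ref{prop:sharp}). We leave the case $\beta>1$ open.

The proof rests on two facts. First, whenever the rule (\ref{AHB}) chooses $\beta_k<1$, a discrete energy loses a fraction of order $1-\beta_k$. The motion is therefore only slightly damped until the energy is halved. Second, $\tilde\gamma_k$ overestimates $\l m_k,x_k-x^\dag\r$. The excess, which is discarded in \cite{J}, accumulates during such a motion and forces it to end quickly. To bound the excess from below we prove a property of the sublevel sets of definable convex functions. Our energy is the modified energy of the St\"ormer--Verlet scheme (\cite{HLW}). Energies of this kind are used for the heavy ball method in \cite{V}, and the error of the trapezoidal rule is used in \cite{MT}.

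As an application, we will consider nonlinear ill-posed problems with noise level $\d$. Under a source condition of order $\nu\le1/2$, Landweber iteration reaches the optimal accuracy $O(\d^{2\nu/(2\nu+1)})$ in $O(\d^{-2/(2\nu+1)})$ steps (\cite{HNS}). Momentum methods are known to converge under the tangential cone condition (\cite{HR1,JH}). As far as we know, their acceleration has been proved only for linear problems (\cite{EHN,N}), for locally convex residuals (\cite{HR2}), or as inner solvers of Newton type methods (\cite{E}). Under the conditions of \cite{HNS} and Lipschitz continuity of the derivative, we will show that the rule (\ref{AHB}) reaches the optimal accuracy in $O(\d^{-1/(2\nu+1)})$ steps (Theorem \ref{thm:ip}). This matches the bound for the conjugate gradient method on linear problems (\cite[Chapter 7]{EHN}).

\section{\bf Adaptive momentum implies energy decay}

From now on we normalize $f_*=0$ in (\ref{mp}) and write $f_k:=f(x_k)$. In order to cover ill-posed problems as well, in this section we consider (\ref{AHB}) for a differentiable function $f\ge0$ in a real Hilbert space $X$, with general $\a>0$ and $\psi_k$. We fix $\hat x\in X$, $\theta\in(0,1]$ and an integer $b\ge1$, and assume that
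\begin{align}\label{H}
\frac\a2\|g_k\|^2+\theta f_k\le\psi_k\le\min\{2f_k,\l g_k,x_k-\hat x\r\},\quad 0\le k<b.
\end{align}
For (\ref{mp}) with the choice (\ref{par}), this holds for every $b$ and every $\hat x\in S$ with $\theta=1-\mu_0$, by co-coercivity and the inequality $\|g_k\|^2\le2Lf_k$.

We will use the notation
\begin{align*}
D_k&:=\|x_k-\hat x\|^2, & \gamma_k&:=\l m_k,x_k-\hat x\r,\\
s_k&:=\l g_k,x_k-\hat x\r-\psi_k, & \sigma_k&:=\tilde\gamma_k-\gamma_k,
\end{align*}
and $w_{i,k}:=\beta_{i+1}\cdots\beta_k$ with $w_{k,k}:=1$. Since $m_{k+1}=\beta_km_k-\a g_k$, we have
\begin{align}\label{gam}
\gamma_{k+1}=\beta_k\gamma_k+\|m_{k+1}\|^2-\a(\psi_k+s_k).
\end{align}
Therefore, for $k<b$,
\begin{align}\label{sig}
\sigma_{k+1}=\beta_k\sigma_k+\a s_k=\a\sum_{i=0}^kw_{i,k}s_i\ge0.
\end{align}
We define the energy by
\begin{align}\label{E}
\begin{split}
E_k&:=\l\beta_km_k,m_{k+1}\r+2\a f_k
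=\|\beta_km_k\|^2-\a\l g_k,\beta_km_k\r+2\a f_k\\
&\ =\|m_{k+1}\|^2+\a\l g_k,m_{k+1}\r+2\a f_k.
\end{split}
\end{align}
The first lemma refines \cite[Lemma 4.2]{J} and is valid for any cap $\beta$.

\begin{lemma}\label{lem1}
For $0\le k<b$ and $v\in\{\beta_km_k,m_{k+1}\}$ there hold
\begin{align}
\tfrac14(\|v\|^2+2\a f_k)&\le E_k\le2(\|v\|^2+2\a f_k),\label{equiv}\\
\|m_{k+1}\|^2-2\tilde\gamma_{k+1}&\ge\tfrac\theta2E_k,\label{cert}\\
D_k-D_{k+1}&\ge\tfrac\theta2E_k+2\sigma_{k+1}.\label{fejer}
\end{align}
\end{lemma}

\begin{proof}
By (\ref{H}) we have $\a\|g_k\|^2\le4f_k$. Thus $\a|\l g_k,v\r|\le(\|v\|^2+2\a f_k)/\sqrt2$, and (\ref{equiv}) follows from (\ref{E}). The choice of $\beta_k$ ensures $\beta_k(\a\l g_k,m_k\r-\tilde\gamma_k)\ge\|\beta_km_k\|^2$. Hence
\begin{align*}
\|m_{k+1}\|^2-2\tilde\gamma_{k+1}
&=2\a\psi_k-\a^2\|g_k\|^2+2\beta_k(\a\l g_k,m_k\r-\tilde\gamma_k)-\|\beta_km_k\|^2\\
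&\ge2\theta\a f_k+\|\beta_km_k\|^2\ge\tfrac\theta2E_k.
\end{align*}
This is (\ref{cert}). Since $D_k-D_{k+1}=\|m_{k+1}\|^2-2\gamma_{k+1}$, we also obtain (\ref{fejer}).
\end{proof}

Next we introduce the error of the trapezoidal rule,
$$
q_k:=f_k-f_{k-1}-\tfrac12\l g_{k-1}+g_k,m_k\r.
$$
If $f$ is of class $C^2$, integration by parts gives
\begin{align}\label{trap}
q_k=\int_0^1\left(\tfrac12-u\right)\left\l[\nabla^2f(x_{k-1}+um_k)-\nabla^2f(x_{k-1})]m_k,m_k\right\r du.
\end{align}

\begin{lemma}\label{lem2}
Let $\beta=1$. Then for $1\le k<b$,
$$
E_k\le\left(1-\tfrac\theta4(1-\beta_k)\right)E_{k-1}+2\a q_k.
$$
\end{lemma}

\begin{proof}
The last expression in (\ref{E}) shows $E_{k-1}+2\a q_k=\|m_k\|^2-\a\l g_k,m_k\r+2\a f_k$. Thus, whatever the value of $\beta_k$,
\begin{align}\label{id}
E_k=E_{k-1}+2\a q_k-(1-\beta_k)\left[(1+\beta_k)\|m_k\|^2-\a\l g_k,m_k\r\right].
\end{align}
This proves the result if $\beta_k=1$. It also does so if $m_k=0$, because then $E_{k-1}=0$ by (\ref{fejer}). In the remaining case $\beta_k\|m_k\|^2\ge\a\l g_k,m_k\r-\tilde\gamma_k$. The bracket in (\ref{id}) is then at least $\|m_k\|^2-\tilde\gamma_k$, which is at least $\theta E_{k-1}/4$ by (\ref{cert}).
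\end{proof}

According to (\ref{fejer}), the energy is halved within $O(D_a/E_a)$ steps after step $a$. The following result replaces this number by its square root.

\begin{proposition}\label{prop:key}
Let $\beta=1$, $0\le a<b$ and $E:=E_a>0$. Let $\rho\in(0,1]$, $M\ge0$, $z\in X$ and $r\ge\max\{\|x_a-\hat x\|,\|z\|\}$ satisfy $10^4Mr\le\theta\rho$. Assume that
\begin{align}
2\a|q_k|&\le ME_{k-1}^{3/2} &&\mbox{for }a<k<b,\label{A1}\\
s_k&\ge\rho\Big(f_k-\frac{E}{32\a}\Big)+\l g_k,z\r &&\mbox{for }a\le k<b\mbox{ with }f_k\le\frac{4E}\a.\label{A2}
\end{align}
If $E_k\ge E/2$ for all $a\le k<b$, then
$$
b-a\le T_*:=\frac{3200\,r}{\theta\rho\sqrt E},\qquad
\max_{a\le k<b}f_k\le\frac{4E}\a,\qquad
\sum_{a<k<b}(1-\beta_k)\le\frac{12}\theta.
$$
\end{proposition}

\begin{proof}
Let $T:=b-a$. It suffices to treat the case $T\le T_*+1$. Indeed, otherwise we could replace $b$ by $a+\lfloor T_*\rfloor+1$ and obtain a contradiction from that case.

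Note that $T_*M(2E)^{3/2}\le E$. Lemma \ref{lem2}, (\ref{A1}) and induction therefore give $E_k\le2E$ for $a\le k<b$, and $2\a\sum_{a<k<b}|q_k|\le E$. By (\ref{equiv}),
$$
f_k\le4E/\a,\quad \|\beta_km_k\|\le\sqrt{8E},\quad \|m_{k+1}\|\le\sqrt{8E},\qquad a\le k<b.
$$
Summing the inequality in Lemma \ref{lem2} yields
$$
\frac{\theta E}8\sum_{a<k<b}(1-\beta_k)\le E_a-E_{b-1}+E\le\frac32E.
$$
This shows the second and third assertions.

To prove the first one we use the identity
$$
\sum_{k=a}^{b-1}(u_{k+1}-\beta_ku_k)=u_b-\beta_au_a+\sum_{a<k<b}(1-\beta_k)u_k
$$
with $u_k=m_k$, $\sigma_k$ and $\gamma_k$. By (\ref{fejer}) we have $\|x_k-\hat x\|\le r$, and hence $|\gamma_k|\le r\|m_k\|$, for $a\le k\le b$. Moreover $\sigma_a\ge0$, and $\sigma_k\le\frac12(D_{k-1}-D_k)\le r\|m_k\|$ for $a<k\le b$. Let $C_\theta:=40/\theta$, so that $(2+12/\theta)\sqrt8\le C_\theta$. With all sums taken over $a\le k<b$, we obtain from (\ref{AHB}), (\ref{sig}) and (\ref{gam}) that
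\begin{gather*}
\a\Big\|\sum g_k\Big\|\le C_\theta\sqrt E,\qquad \a\sum s_k\le C_\theta r\sqrt E,\\
\sum\left(\|m_{k+1}\|^2-\a\psi_k-\a s_k\right)\le C_\theta r\sqrt E.
\end{gather*}
The last two estimates, (\ref{equiv}) and $\psi_k\le2f_k$ imply
$$
\frac{TE}2\le\sum E_k\le2\sum\left(\|m_{k+1}\|^2+2\a f_k\right)\le8\a\sum f_k+4C_\theta r\sqrt E.
$$
Now we sum (\ref{A2}) to get
$$
C_\theta r\sqrt E\ge\a\sum s_k
\ge\rho\left(\frac{TE}{16}-\frac{C_\theta}2r\sqrt E-\frac{TE}{32}\right)-C_\theta r\sqrt E.
$$
Thus $\rho TE\le80C_\theta r\sqrt E$, that is, $T\le T_*$.
\end{proof}

\section{\bf Sublevel sets of definable convex functions}

Condition (\ref{A2}) with $z=0$ is closely related to the flatness condition $\l\nabla f(x),x-\hat x\r\ge(1+\la)f(x)$, which is a common hypothesis in the study of inertial methods, see \cite{ADR} for instance. In this section we show that a shifted version of it holds automatically for smooth definable convex functions.

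We refer to \cite{DM} and \cite[Section 3]{J} for o-minimal structures. We need two facts about them. Sets described by first order formulas involving definable sets are definable. A bounded definable function on $(0,1]$ has a limit at $0$, by the monotonicity lemma. We also need two classical results on convex bodies in $\RR^n$ (\cite{S}):
\begin{enumerate}
\item[$\bullet$] (John) A convex body $W=-W$ contains a unique ellipsoid of maximal volume. This ellipsoid is centered at $0$, and its dilation by $\sqrt n$ contains $W$.
\item[$\bullet$] (Minkowski) If $z$ is the centroid of a convex body $K$, then $z-K\subset n(K-z)$. Consequently $K-K\subset(n+1)(K-z)$.
\end{enumerate}

Let $f$ be as in (\ref{mp}) with $f_*=0$ and $0\in S$. Let $B:=B_R(0)$, and for $0<t\le1$ define
\begin{align*}
\omega(t)&:=\sqrt t+\max\{d(x,S):x\in B,\ f(x)\le t\},\\
K_t&:=\{x\in B: f(x)\le t,\ \|x\|\le2\omega(t)\}.
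\end{align*}

\begin{theorem}\label{thm:def}
Assume that the restriction of $f$ to $B$ is definable in an o-minimal structure. Then for any $\ep>0$ there is $\la\in(0,1)$ with the following property. For every sufficiently small $t>0$ there exists $z_t\in K_t$ such that
$$
\l\nabla f(x),x\r-f(x)\ge\la(f(x)-\ep t)+\l\nabla f(x),z_t\r,\quad\forall x\in K_t.
$$
\end{theorem}

\begin{proof}
Since $0\in S$, the metric projection $P_S$ maps $B$ into $B$. Hence $d(x,S)=d(x,S\cap B)$ on $B$, and so $\omega$ and the family $\{K_t\}$ are definable. Passing from $x$ to $(x+P_Sx)/2$ halves $d(x,S)$ and at least halves $f(x)$. Thus $\omega(t/2)\ge\omega(t)/2$. Let $\BB$ denote the closed unit ball. By convexity and $f(x)\le\frac L2\|x\|^2$, there is $c>0$ such that
\begin{align}\label{nest}
\tfrac12K_t\subset K_{t/2}\subset K_t\quad\mbox{and}\quad c\sqrt t\,\BB\subset K_t.
\end{align}

Let $W_t:=K_t-K_t$, which contains $K_t$. By the Cholesky factorization, the John ellipsoid of $W_t$ equals $U(t)\BB$ for a unique upper triangular matrix $U(t)$ with positive diagonal entries $u_i(t)$. The map $t\mapsto U(t)$ is definable, since $U(t)$ is the unique maximizer of the determinant among such matrices $U$ with $U\BB\subset W_t$. From (\ref{nest}) and $W_t\subset\sqrt n\,U(t)\BB$ we obtain
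$$
\|U(t/2)^{-1}U(t)\|\le2\sqrt n\quad\mbox{and}\quad u_i(t)\ge\|U(t)^{-1}\|^{-1}\ge c\sqrt{t/n}.
$$
By the first inequality the limit
$$
\Phi:=\lim_{t\to0}U(t/2)^{-1}U(t)
$$
exists. It is upper triangular with diagonal entries $\lim_{t\to0}u_i(t)/u_i(t/2)$. If one of them exceeded $\sqrt2$, we would have $u_i(2^{-j})=o(2^{-j/2})$ as $j\to\infty$, contradicting the second inequality. Therefore the spectral radius of $\Phi$ is at most $\sqrt2$, and we may fix $j$ so large that
$$
\|\Phi^j\|<(3/2)^j\quad\mbox{and}\quad 2^{-j}\le\ep\la,\quad\mbox{where }\ \la:=\frac{(2/3)^j}{(n+1)\sqrt n}.
$$

Put $t':=2^{-j}t$ and let $z_t$ be the centroid of $K_{t'}\subset K_t$. The matrix $U(t')^{-1}U(t)$ is a product of $j$ matrices, each of which tends to $\Phi$ as $t\to0$. Hence for small $t$,
$$
K_t\subset\sqrt n\,U(t)\BB\subset\sqrt n\,(3/2)^jW_{t'}\subset\la^{-1}(K_{t'}-z_t).
$$
For $x\in K_t$ we thus have $z_t+\la x\in K_{t'}$, and by convexity
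$$
\ep\la t\ge f(z_t+\la x)\ge f(x)+\l\nabla f(x),z_t+\la x-x\r.
$$
Since $\l\nabla f(x),\la x\r\ge\la f(x)$, the result follows.
\end{proof}

\section{\bf Growth error bound condition implies acceleration}

We return to AHB for (\ref{mp}) with the choice (\ref{par}). We translate the limit $x^\dag$ to the origin in the proofs, and use Section 2 with $\hat x=x^\dag$ and $\theta=1-\mu_0$. If some $x_k$ belongs to $S$, then (\ref{fejer}) with $\hat x=x_k$ shows that the sequence is constant from there on. In asymptotic statements we may therefore assume $f_k>0$ for all $k$. Then $f$ takes all small positive values near $x^\dag$, and $f(x)\le\frac L2d(x,S)^2$ shows that any $\varphi$ satisfying (\ref{GEB}) at $x^\dag$ obeys
\begin{align}\label{low}
\varphi(t)\ge\sqrt{2t/L}\quad\mbox{for small }t>0.
\end{align}

\begin{theorem}\label{thm:QG}
Let $\beta=1$ and $c:=(1-\mu_0)/1024$. If $f$ is of class $C^2$ near $x^\dag$ and satisfies (\ref{GEB}) at $x^\dag$ with $\varphi(t)=\sqrt{t/\kappa}$, then
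$$
\limsup_{k\to\infty}\|x_k-x^\dag\|^{1/k}\le e^{-c\sqrt{\kappa/L}}.
$$
If $f$ is quadratic and $2\kappa$ is the smallest positive eigenvalue of its Hessian, then
$$
\|x_k-x^\dag\|\le3(L/\kappa)^{1/4}e^{-ck\sqrt{\kappa/L}}\|x_0-x^\dag\|,\quad\forall k\ge0.
$$
\end{theorem}

\begin{proof}
We may assume $\kappa\le L/2$ by (\ref{low}). Then $N:=\lceil\sqrt{L/\kappa}\,\rceil\le2\sqrt{L/\kappa}$. By (\ref{trap}), (\ref{equiv}) and Lemma \ref{lem2} there are numbers $0\le\ep_k\to0$ such that
\begin{align}\label{q1}
E_k\le\exp\left(\ep_k-\tfrac\theta4(1-\beta_k)\right)E_{k-1}.
\end{align}
Taylor's formula gives $\l g_k,x_k\r=2f_k+o(D_k)$. Thus, for large $k$, the descent lemma and (\ref{GEB}) imply
$$
s_k+\frac\kappa{32}D_k\ge f_k-\frac{\|g_k\|^2}{2L}\ge f(x_k-g_k/L)\ge\kappa\,d(x_k-g_k/L,S)^2.
$$
If $f_k\le LD_k/32$, then $\|g_k\|/L\le\sqrt{D_k}/4$, and the last distance is at least $\sqrt{D_k}/4$ by (\ref{cone}). Therefore
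\begin{align}\label{q2}
f_k\le LD_k/32\quad\Longrightarrow\quad s_k\ge\kappa D_k/32.
\end{align}

We claim that for large $a$,
\begin{align}\label{q3}
D_{a+N}E_{a+N}\le\exp\Big(-\frac\theta{128}+\sum_{k=a+1}^{a+N}\ep_k\Big)D_aE_a.
\end{align}
Recall that $\{D_k\}$ is nonincreasing. If $\sum_{k=a+1}^{a+N}(1-\beta_k)\ge1/2$, the claim follows from (\ref{q1}). If $f_k>LD_k/32$ for some $a\le k<a+N$, then (\ref{fejer}), (\ref{equiv}) and $\a\ge1/L$ give $D_{k+1}\le(1-\theta/128)D_k$, and the claim follows again. In the remaining case $w_{i,k}\ge1/2$ for $a\le i\le k<a+N$, and (\ref{fejer}), (\ref{sig}) and (\ref{q2}) yield
$$
D_a-D_{a+N}\ge2\sum_{k=a}^{a+N-1}\sigma_{k+1}\ge\frac{N^2}2\cdot\frac{\a\kappa}{32}D_{a+N}\ge\frac{D_{a+N}}{64}.
$$
Together with (\ref{q1}) this proves (\ref{q3}).

By (\ref{equiv}), (\ref{GEB}) and (\ref{cone}) we have $E_k\ge\a f_k/2\ge\kappa D_k/(8L)$, so that $\|x_k\|^4\le(8L/\kappa)D_kE_k$. Iterating (\ref{q3}) now proves the first assertion. For quadratic $f$ all the above estimates hold from the first step with $\ep_k=0$, and $E_0=2\a f_0\le2D_0$. Hence
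$$
\|x_k\|^4\le16(L/\kappa)e^{-\theta\lfloor k/N\rfloor/128}\|x_0\|^4,
$$
which implies the second assertion.
\end{proof}

We now turn to general growth error bounds. Let $N(\ep)$ denote the first index such that $f(x_k)-f_*\le\ep$ for all $k\ge N(\ep)$. The implied constants below may depend on $f$, $\varphi$, $x_0$ and the parameters of the method.

\begin{theorem}\label{thm:main}
Let $\beta=1$. Assume that $f$ has a Lipschitz continuous Hessian near $x^\dag$, that $\|\nabla^2f(x^\dag)\|<L$, and that (\ref{GEB}) holds at $x^\dag$. Assume further that one of the following holds:
\begin{enumerate}
\item[\emph{(a)}] the restriction of $f$ to a ball around $x^\dag$ is definable in an o-minimal structure;
\item[\emph{(b)}] $\varphi(t)=(t/\kappa)^{1/p}$ and $f$ is of class $C^{\lceil p\rceil}$ near $x^\dag$.
\end{enumerate}
Then
$$
N(\ep)=O\left(\int_\ep^\eta\frac{\varphi(t)}{t^{3/2}}\,dt\right)\quad\mbox{as }\ep\to0.
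$$
\end{theorem}

\begin{proof}
By (\ref{equiv}) and (\ref{fejer}) we have $0<E_k\to0$. We will verify the hypotheses of Proposition \ref{prop:key} for all large $a$, with $\rho$ and $M$ independent of $a$ and with
\begin{align}\label{rad}
r\le C\varphi(t),\quad\mbox{where }t:=4E_a/\a.
\end{align}
The requirement $10^4Mr\le\theta\rho$ then holds for large $a$. Condition (\ref{A1}) follows from (\ref{trap}) and (\ref{equiv}), so it remains to check (\ref{A2}).

Fix $L_0$ with $\|\nabla^2f(0)\|<L_0<L$. Then $f(x)\le\frac{L_0}2\|x\|^2$ near $0$. For large $k$, convexity gives
$$
\l g_k,x_k\r-f_k\ge\l g_k,g_k/L_0\r-f(g_k/L_0)\ge\frac{\|g_k\|^2}{2L_0}.
$$
Consequently
\begin{align}\label{m1}
s_k\ge\rho_0(\l g_k,x_k\r-f_k),\quad\rho_0:=1-L_0/L.
\end{align}

In case (a) we decrease $R$ so that $f$ is definable on $B_R(0)$, and apply Theorem \ref{thm:def} with $\ep=1/128$. If $k$ is large and $f_k\le t$, then $x_k\in K_t$ by (\ref{cone}). This applies in particular to $k=a$. In view of (\ref{m1}), we obtain (\ref{A2}) with $\rho=\rho_0\la$, $z=\rho_0z_t$ and $r=2\omega(t)$. Since $\omega(t)\le\sqrt t+\varphi(t)$, (\ref{rad}) follows from (\ref{low}).

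In case (b) we consider $\phi_k(u):=f(ux_k)/f_k$ on $[0,1]$. By convexity
$$
1-(1-u)\phi_k'(1)\le\phi_k(u)\le u.
$$
For large $k$ we have $f_k\ge\kappa2^{-p}\|x_k\|^p$ by (\ref{cone}). Taylor's formula thus shows that the uniform distance from $\phi_k$ to the span of $u^2,\dots,u^{\lceil p\rceil}$ tends to $0$. This space is closed and does not contain the function $u$. Hence no subsequence of $\{\phi_k\}$ converges uniformly to $u$, and so
$$
\liminf_{k\to\infty}\frac{\l g_k,x_k\r}{f_k}=\liminf_{k\to\infty}\phi_k'(1)>1.
$$
By (\ref{m1}) and (\ref{cone}) we obtain (\ref{A2}) with some fixed $\rho\in(0,1]$, $z=0$ and $r=2\varphi(t)$.

Now take $a_0$ large, and let $a_{j+1}$ be the first index $k>a_j$ with $E_k<E_{a_j}/2$. Put $t_j:=4E_{a_j}/\a$. Then $t_{j+1}<t_j/2$, and we may assume $2t_0\le\eta$. Proposition \ref{prop:key} shows that $f_k\le t_j$ for all $k\ge a_j$ and that
$$
a_{j+1}-a_j\le C\frac{\varphi(t_j)}{\sqrt{t_j}}\le2C\int_{t_j}^{2t_j}\frac{\varphi(t)}{t^{3/2}}\,dt.
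$$
If $J$ is the first index with $t_J\le\ep$, then $N(\ep)\le a_J$. The intervals $[t_j,2t_j]$ with $j<J$ are disjoint and contained in $[\ep,\eta]$. Summing over $j<J$ completes the proof.
\end{proof}

\begin{corollary}\label{cor}
Let $\beta=1$ and $f\in C^3$, and let $L$ be larger than the smallest Lipschitz constant of $\nabla f$.
\begin{enumerate}
\item[\emph{(i)}] If $f$ is definable, then $f(x_k)-f_*=o(k^{-2})$.
\item[\emph{(ii)}] If $f$ has growth of order $p>2$ at $x^\dag$ and is definable or of class $C^{\lceil p\rceil}$, then
$$
f(x_k)-f_*=O\big(k^{-\frac{2p}{p-2}}\big)\quad\mbox{and}\quad\|x_k-x^\dag\|=O\big(k^{-\frac2{p-2}}\big).
$$
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), condition (\ref{GEB}) holds for some $\varphi$ by \cite[Theorem 3.5]{J}. Since $\varphi(t)\to0$ as $t\to0$, Theorem \ref{thm:main} gives $N(\ep)=o(\ep^{-1/2})$. In (ii) it gives $N(\ep)=O(\ep^{1/p-1/2})$, and $\|x_k-x^\dag\|\le2\varphi(f_k)$ for large $k$ by (\ref{cone}).
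\end{proof}

By the {\L}ojasiewicz inequality, (ii) applies with some $p$ whenever $f$ is in addition semi-algebraic or real analytic. The next result shows that the exponent is sharp and that the cap cannot be lowered.

\begin{proposition}\label{prop:sharp}
Let $n=1$, let $p\ge4$ be even, and let $f$ in (\ref{mp}) equal $x^p$ near $0$. For every sufficiently small $x_0>0$ there is $c>0$ such that for all $k$
$$
x_k\ge c(k+1)^{-\frac2{p-2}}\ \mbox{ if }\beta=1,\qquad
x_k\ge c(k+1)^{-\frac1{p-2}}\ \mbox{ if }\beta<1.
$$
\end{proposition}

\begin{proof}
Suppose inductively that $x_0\ge\dots\ge x_k>0$. Since $x_0$ is small and $(p-1)/p>2/3$, we have $s_i\ge\frac23g_ix_i$ for $i\le k$. Let $c_i:=\a w_{i,k}g_i\ge0$, so that $u:=x_k-x_{k+1}=\sum_{i\le k}c_i>0$. By (\ref{sig}) and (\ref{fejer}),
$$
\frac23\sum_{i\le k}c_ix_i\le\sigma_{k+1}\le\frac u2(x_k+x_{k+1}).
$$
This gives $x_{k+1}\ge x_k/3$, which continues the induction. It also gives $\sum c_ix_i\le\frac32ux_k$, and hence $u\le2\sum_{i\in I}c_i$, where $I:=\{i\le k:x_i\le3x_k\}$.

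If $\beta<1$, then $w_{i,k}\le\beta^{k-i}$ and thus $u\le2\a p(3x_k)^{p-1}/(1-\beta)$. If $\beta=1$, we use $\sum_{j\le i}c_j=w_{i,k}(x_i-x_{i+1})\le x_i-x_{i+1}$ to obtain
$$
u^2\le8\sum_{i\in I}c_i(x_i-x_{i+1})\le8\a p(3x_k)^p.
$$
Together with $x_{k+1}\ge x_k/3$, these estimates show that $\{x_k^{2-p}\}$ in the first case, and $\{x_k^{1-p/2}\}$ in the second, has bounded increments.
\end{proof}

\section{\bf An application: nonlinear ill-posed problems}

Let $F$ be an operator between real Hilbert spaces $X$ and $Y$, and let $F(x^\dag)=y$. We wish to recover $x^\dag$ from data $y^\d$ with $\|y^\d-y\|\le\d$, where $0<\d\le1$. We assume that on $B_R(x^\dag)$ the operator $F$ has a Lipschitz continuous Fr\'echet derivative with $\|F'(x)\|^2\le L$ and satisfies the tangential cone condition
\begin{align}\label{TCC}
\|F(x)-y-F'(x)(x-x^\dag)\|\le\zeta_0\|F(x)-y\|
\end{align}
for some $\zeta_0\in[0,1)$. The function $f(x):=\frac12\|F(x)-y^\d\|^2$ need not be convex.

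Let $x_0\in B_R(x^\dag)$, $e_k:=x_k-x^\dag$ and $r_k:=F(x_k)-y^\d$. Following Jin and Huang \cite{JH}, we use (\ref{AHB}) with
$$
\psi_k:=(1-\zeta)\|r_k\|^2-(1+\zeta)\d\|r_k\|
$$
and stop at the first index $k_\d$ with $\|r_{k_\d}\|\le\tau\d$. We choose $\tau>0$ and the other parameters so that
\begin{align}\label{par2}
\beta=1,\qquad\zeta_0<\zeta<1,\qquad0<\a L<2\Big(1-\zeta-\frac{1+\zeta}\tau\Big).
\end{align}
In particular $\tau>1$ and $\a L<2$. If $k<k_\d$ and $x_k\in B_R(x^\dag)$, then (\ref{TCC}) gives
$$
\l g_k,e_k\r\ge(1-\zeta_0)\|r_k\|^2-(1+\zeta_0)\d\|r_k\|.
$$
Hence the inequalities in (\ref{H}) hold with $\hat x=x^\dag$ and some $\theta\in(0,1]$ determined by (\ref{par2}), and
\begin{align}\label{slack}
s_k\ge\rho f_k,\qquad\rho:=\zeta-\zeta_0.
\end{align}
By (\ref{fejer}) and induction, $\|e_k\|$ is nonincreasing up to $k_\d$, so the iterates remain in the ball. Since $E_k>\a\tau^2\d^2/4$ for $k<k_\d$ by (\ref{equiv}), the index $k_\d$ is finite.

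To obtain convergence rates we use the conditions of \cite{HNS}. With $A:=F'(x^\dag)$, they require bounded linear operators $Q_x$ on $Y$ and an element $v\in X$ such that
\begin{gather}
F'(x)=Q_xA,\quad\|Q_x-I\|\le C_F\|x-x^\dag\|,\quad\forall x\in B_R(x^\dag),\label{RI}\\
x_0-x^\dag=(A^*A)^\nu v.\label{SC}
\end{gather}
We also need a stability estimate for the scalar recursion
\begin{align}\label{rec}
u_{k+1}=u_k-\a\la u_k+\beta_k(u_k-u_{k-1})
\end{align}
with the coefficients $\beta_k$ produced by the method. Let $\pi_k(\la)$ be the solution with $u_{-1}=u_0=1$, and let $G_{k,i}(\la)$, $k\ge i$, be the solution with $u_i=0$ and $u_{i+1}=1$. Set
$$
\Lambda_i:=\sum_{i\le k<k_\d}w_{i,k}\quad\mbox{and}\quad\Sigma_k:=\sum_{0<j<k}(1-\beta_j).
$$

\begin{lemma}\label{lem:stab}
For $0<\la\le L$ and $0\le i<k\le k_\d$ there holds
$$
\max\left\{\pi_k(\la)^2,\ \a\la G_{k,i}(\la)^2,\ \Lambda_i^{-2}G_{k,i}(\la)^2\right\}\le2e^{\a\la\Sigma_k/2}.
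$$
\end{lemma}

\begin{proof}
Let $\ell:=\a\la<2$ and $\Delta_j:=u_j-u_{j-1}$. The energy of (\ref{rec}) is $h_j:=\Delta_{j+1}^2+\ell u_ju_{j+1}$. Completing the square shows $h_j\ge\frac\ell2\max\{u_j^2,u_{j+1}^2\}$. As in (\ref{id}),
$$
h_j-h_{j-1}=(1-\beta_j)\left[\ell u_j\Delta_j-(1+\beta_j)\Delta_j^2\right]
\le(1-\beta_j)\frac{\ell^2u_j^2}4\le\frac\ell2(1-\beta_j)h_{j-1}.
$$
Therefore $\ell u_k^2\le2e^{\ell\Sigma_k/2}h_j$ whenever $0\le j<k$ and $h_j$ is defined. We have $h_0=\ell$ for $\pi_k$ and $h_i=1$ for $G_{k,i}$. This proves the first two bounds.

For the third bound let $u_j=G_{j,i}(\la)$. As long as the increments remain nonnegative, (\ref{rec}) gives $\Delta_{j+1}\le w_{i,j}$ and thus $0\le u_{j+1}\le\Lambda_i$. If this lasts up to $u_k$, we are done. Otherwise let $j<k$ be the first index with $\Delta_{j+1}<0$. Then $h_j=\beta_j\Delta_j\Delta_{j+1}+\ell u_j^2\le\ell\Lambda_i^2$, and the bound follows again.
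\end{proof}

\begin{theorem}\label{thm:ip}
Let $F$ be as at the beginning of this section and let (\ref{par2}) hold.
\begin{enumerate}
\item[\emph{(i)}] If $\|x_0-x^\dag\|$ is sufficiently small, then $k_\d\le C\|x_0-x^\dag\|/\d$.
\item[\emph{(ii)}] If (\ref{RI}) and (\ref{SC}) hold with $0<\nu\le1/2$ and $\|v\|$ sufficiently small, then
$$
\|x_{k_\d}-x^\dag\|\le C\d^{\frac{2\nu}{2\nu+1}}\quad\mbox{and}\quad k_\d\le C\d^{-\frac1{2\nu+1}}.
$$
\item[\emph{(iii)}] If $F$ is a bounded linear operator and (\ref{SC}) holds, then the estimates in \emph{(ii)} are valid for every $\nu>0$ and every $v\in X$.
\end{enumerate}
The constants and the smallness thresholds are independent of $\d$ and $y^\d$.
\end{theorem}

\begin{proof}
(i) We can write
$$
2q_k=\l r_k,r_k-r_{k-1}-F'(x_k)m_k\r+\l r_{k-1},r_k-r_{k-1}-F'(x_{k-1})m_k\r.
$$
The Lipschitz continuity of $F'$, the bound $\|r_k\|\le\|r_{k-1}\|+\sqrt L\|m_k\|$ and (\ref{equiv}) give (\ref{A1}) with a constant $M$ independent of $\d$. For linear $F$ we have $M=0$. By (\ref{slack}), condition (\ref{A2}) holds with $z=0$. We assume $10^4M\|e_0\|\le\theta\rho$.

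Define $0=a_0<\dots<a_J=k_\d$ by letting $a_{j+1}$ be the first $k>a_j$ such that $k=k_\d$ or $E_k<E_{a_j}/2$. Put $d_j:=\|e_{a_j}\|$, $\E_j:=E_{a_j}$ for $j<J$, and $\E_J:=\a\tau^2\d^2/8$. Then
\begin{align}\label{i1}
\E_{j+1}\le\E_j/2\quad\mbox{and}\quad\|r_{a_j}\|+\d\le C\sqrt{\E_j}.
\end{align}
Proposition \ref{prop:key} with $r=d_j$ shows
\begin{align}\label{i2}
a_{j+1}-a_j\le Cd_j\E_j^{-1/2}\quad\mbox{and}\quad\Sigma_{a_j}\le Cj.
\end{align}
Since $d_j\le\|e_0\|$ and $\sum_j\E_j^{-1/2}\le C/\d$, we obtain (i).

(ii) and (iii). Below $C$ may depend on an upper bound for $\|v\|$. For linear $F$ we have $C_F=0$. We may assume that (i) applies and that $C_F\|e_0\|\le1$. If $J\ge1$, then $\|r_0\|\le\sqrt L\|e_0\|+\|r_0\|/\tau$, and so $\E_0=\a\|r_0\|^2\le C\|v\|^2$. In particular $\E_0\le C$ for every $J\ge0$.

We first bound the numbers $\Lambda_i$. For $k<k_\d$ it follows from (\ref{AHB}) and (\ref{cert}) that
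$$
\sum_{i\le k}w_{i,k}\left(\|m_{i+1}\|^2-\a\psi_i\right)=\tilde\gamma_{k+1}\le\tfrac12\|m_{k+1}\|^2.
$$
Hence $\sum_iw_{i,k}\|m_{i+1}\|^2\le4\a\sum_iw_{i,k}f_i$. By (\ref{equiv}), (\ref{slack}), (\ref{sig}) and (\ref{fejer}),
$$
\sum_{i\le k}w_{i,k}E_i\le12\a\sum_{i\le k}w_{i,k}f_i\le\frac{12}\rho\sigma_{k+1}\le\frac6\rho(D_k-D_{k+1}).
$$
Summing over $a_j\le k<k_\d$ gives $\sum_{a_j\le i<k_\d}\Lambda_iE_i\le Cd_j^2$. For $a_j\le i<a_{j+1}$ we have $\|e_i\|\le d_j$ and $\|r_i\|\le C\sqrt{E_i}\le CE_i\E_j^{-1/2}$. Therefore
\begin{align}\label{i3}
\sum_{a_j\le i<a_{j+1}}\Lambda_i\|e_i\|\|r_i\|\le Cd_j^3\E_j^{-1/2}.
\end{align}

Next, integrating (\ref{RI}) gives $\|F(x_k)-y-Ae_k\|\le\frac12C_F\|e_k\|\|Ae_k\|$, and hence
\begin{align}\label{i4}
\|Ae_k\|\le2(\|r_k\|+\d),\quad k\le k_\d.
\end{align}
For $i<k_\d$ we can thus write $g_i=A^*Ae_i+A^*\xi_i$, where $\xi_i:=Q_{x_i}^*r_i-Ae_i$ satisfies
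$$
\|\xi_i\|\le\d+3C_F\|e_i\|\|r_i\|.
$$
By linearity of (\ref{rec}),
$$
e_k=\pi_k(A^*A)e_0-\a\sum_{i<k}G_{k,i}(A^*A)A^*\xi_i.
$$

Let $\mu:=\nu/(2\nu+1)$. Fix $0\le l\le J$, and put $k=a_l$ and $t=\E_l^{1-2\mu}$. Let $P$ be the spectral projection of $A^*A$ for $[0,t]$. By (\ref{i1}) and (\ref{i2}) we have $t\Sigma_k\le Cl\,2^{-l(1-2\mu)}\le C$. Lemma \ref{lem:stab} and (\ref{SC}) therefore give
$$
\|P\pi_k(A^*A)e_0\|\le Ct^\nu=C\E_l^\mu,\qquad\|PG_{k,i}(A^*A)A^*\|\le C\min\{1,\sqrt t\,\Lambda_i\}.
$$
Moreover $\|(I-P)e_k\|\le t^{-1/2}\|Ae_k\|\le C\E_l^\mu$ by (\ref{i4}) and (\ref{i1}). Combining these estimates with (\ref{i3}), we obtain
\begin{align}\label{i5}
d_l\le C\Big(\E_l^\mu+a_l\d+C_F\E_l^{1/2-\mu}\sum_{j<l}d_j^3\E_j^{-1/2}\Big).
\end{align}

Set $\chi_j:=d_j\E_j^{-\mu}$ and divide (\ref{i5}) by $\E_l^\mu$. For the second term we use (\ref{i2}) and $\E_l^{-\mu}\le C\d^{-2\mu}$. The third term is present only in (ii), where $\mu\le1/4$ and hence $\E_l^{1/2-2\mu}\le\E_j^{1/2-2\mu}$. It follows that
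$$
\chi_l\le C+C\sum_{j<l}\Big(\frac{\d^2}{\E_j}\Big)^{1/2-\mu}\chi_j+CC_F\sum_{j<l}\E_j^\mu\chi_j^3.
$$
By (\ref{i1}) we have $\sum_j(\d^2/\E_j)^{1/2-\mu}\le C$ and $\sum_j\E_j^\mu\le C\E_0^\mu$. The discrete Gronwall inequality thus provides a constant $C_1$ such that $\chi_0\le C_1$ and
$$
\chi_l\le C_1\Big(1+C_F\E_0^\mu\max_{j<l}\chi_j^3\Big),\quad1\le l\le J.
$$
When $J\ge1$ we have $8C_1^3C_F\E_0^\mu\le1$, provided $\|v\|$ is small or $C_F=0$. By induction $\chi_l\le2C_1$ for all $l\le J$. Consequently
$$
\|e_{k_\d}\|=d_J\le C\d^{2\mu}\quad\mbox{and}\quad k_\d\le C\sum_{j<J}\E_j^{\mu-1/2}\le C\d^{2\mu-1},
$$
which are the desired estimates.
\end{proof}

\end{document}
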